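# A Minimal Penalty for Functional Linear Partial Quantile Regression with Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial quantile regression (PQR) builds its basis from the response, yet the BIC proposed for choosing the number $K$ of basis functions charges one parameter for each. We show that this charge can be polynomially too small. We consider Gaussian curves observed at $d$ points and independent, integrable errors with a positive Lipschitz density. Both $d$ and the condition number of the design are at most a small power of the sample size $n$.

Suppose that the eigenvalues decay regularly like $j^{-a}$, $a>1$, and that the basis uses the quantile covariance of Dodge and Whittaker. When the slope is zero, the in-sample gain and the prediction risk both have exact order $\min(K^{1+2/a},d)/n$. BIC therefore recovers the null model if $d\ll(\log n)^{1+a/2}$ and fails if $d\gg(\log n)^{1+a/2}$. For every slope with bounded signal variance and $d\gg(\log n)^{a+2}$, the BIC fit has risk of order at least $d/n$, as if no dimension reduction had been made. Beyond another power of $\log n$, this risk bound also holds for the standardized quantile covariance of Yu, Kong and Mizera, provided $a<3$ or the curves carry white measurement noise.

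**Keywords:** Partial quantile covariance; PQR basis; Degrees of freedom; BIC; Minimal penalty; Lower bound.

## 1 Introduction

Partial least squares (PLS) extracts directions that are correlated with the response. Its basis spans a Krylov space (Helland, 1988), and for functional data it often needs far fewer terms than the functional principal component (fPC) basis (Delaigle and Hall, 2012).

Consider the functional linear quantile model
$$Q_\tau(y\mid z)=\alpha+\int_0^1 z(t)\gamma(t)\,dt. \tag{1}$$
Kato (2012) analysed its estimation in the fPC basis. Dodge and Whittaker (2009) carried PLS over to quantile regression by replacing covariances with multiples of quantile regression slopes. Yu et al. (2016) developed this into the SIMPQR algorithm for curves. Yu et al. (2017) then gave an alternative formulation, APQR, with asymptotic results for fixed $K$ and a fixed grid. They proposed to choose the number of PQR basis functions by cross validation or by the BIC used for the fPC basis.

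However, a basis chosen with the response fits more noise than a basis fixed in advance. For PLS this has long been expected (Frank and Friedman, 1993). Krämer and Sugiyama (2011) gave an unbiased estimate of its degrees of freedom, a lower bound for one component, and numerical evidence for more. The speed of exact conjugate gradients under polynomial eigenvalue decay is known (Velikanov and Yarotsky, 2022), and Babii et al. (2024) used such bounds to control the number of PLS components selected by a discrepancy rule. These results concern least squares and exact Krylov spaces. A PQR basis is assembled from many nonsmooth regressions, and we know of no earlier result on the order of its overfit or on the validity of BIC for it.

In this article, we obtain that order under Gaussian designs, on grids of at most a small power of $n$. With the Dodge–Whittaker covariance, zero slope and regularly decaying eigenvalues $j^{-a}$, the first $K$ components spend the equivalent of $K^{1+2/a}$ parameters, until all $d$ are used. The upper and lower bounds match. In this setting no extension of the fixed-$K$ theory can give risk $O(K/n)$, and the null consistency of BIC stops at grids of size $(\log n)^{1+a/2}$. We also bound the risk of the BIC fit from below for nonzero slopes. That bound covers the standardized covariance of Yu et al. (2016, 2017) when the smallest eigenvalue is not too small.

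Section 2 gives the algorithm and the assumptions. Section 3 reduces PQR to a perturbed PLS iteration and bounds the speed of such iterations from both sides. The main results are in Section 4, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Partial Functional Linear Quantile Regression

As in Yu et al. (2017, equation (10)), we work with model (1) on a grid. With $z_i=(z_i(t_1),\dots,z_i(t_d))^T$,
$$y_i=\alpha+z_i^T\gamma+\varepsilon_i,\qquad i=1,\dots,n .$$
The level $\tau\in(0,1)$ is fixed. Put $\psi(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi(u)$. For $x\in\mathbb R^n$ with sample mean zero and sample variance one, let $b(x)$ be the slope in the $\tau$-quantile regression of $y$ on $(1,x)$.

**Algorithm 1** SIMPQR (with $\kappa=0$ or $\kappa=1$)

1. **Initialization:** Centre and scale the $d$ columns of the data matrix.
2. **Repeat:**
   - (a) For each current column $x_j$, with standard deviation $s_j$, set $w_j=s_j^{\kappa}\,b(x_j/s_j)$. Set $w_j=0$ if $s_j=0$.
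   - (b) Form the score $\sum_j w_jx_j$.
   - (c) Replace each column by its least squares residual on this score.
3. **Model:** Fit the $\tau$-quantile regression of $y$ on an intercept and the first $K$ scores.

We call $\kappa=0$ *standardized weights*. This is the quantile covariance of Yu et al. (2016, 2017). We call $\kappa=1$ *covariance weights*. This is variance times slope, the definition of Dodge and Whittaker (2009); see Méndez-Civieta et al. (2021). Our results hold for any choice among nonunique minimizers.

The APQR criterion depends on its basis matrix only through the sum of the columns. Its exact maximizer thus reproduces the regression on all $d$ grid points for every $K\ge1$. For this reason we study the choice of $K$ for the sequential basis.

Let $L_K$ be the average check loss of the fit in step 3, and let $\hat\gamma_K$ be its slope on the original scale. The criterion of Yu et al. (2017) is
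$$BIC(K)=\log L_K+\frac{(K+1)\log n}{n}.$$
Let $\hat K$ minimize it over $0\le K\le d$. Writing $R$ for the covariance matrix of $z_i$, we measure prediction by
$$\mathcal R_K=(\hat\gamma_K-\gamma)^TR(\hat\gamma_K-\gamma).$$

The quantities $d$, $R$ and $\gamma$ may depend on $n$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Gamma_0=R/d$.

**A1.** The observations are iid, $z_i\sim N(0,R)$, $R$ has unit diagonal, and $\gamma^TR\gamma\le B$ for a fixed $B$. The error is independent of $z_i$ and has a fixed law with $\tau$-quantile zero, $E|\varepsilon_i|<\infty$, and an everywhere positive Lipschitz density $f$.

**A2.** $\lambda_d\ge n^{-c_0}$, where $c_0>0$ is a sufficiently small absolute constant. Since $\sum_j\lambda_j=1$, this implies $d\le n^{c_0}$.

**A3.** For fixed $a>1$ and $C_0$, we have $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$ for $j\le d$, and $\lambda_j\le(1+C_0/j)\lambda_{j+1}$ for $j<d$.

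For example, A3 holds for a circulant $R$ with $d$ odd and eigenvalues proportional to $(1+|l|)^{-a}$, $|l|<d/2$.

## 3 Partial Quantile Regression as Perturbed Partial Least Squares

Constants $c,C>0$ may depend on $\tau,f,B,a,C_0$. Put $M=\max(1/\lambda_d,\log n)$. We write $O_*(b)$ for a quantity of norm at most $CM^{C'}b$ on an event of probability tending to one. Here $C'$ is absolute, and the event and constants are uniform over subspaces, steps and arguments. Only finitely many such bounds occur. We take $c_0$ so small that each $O_*(n^{-1/4})$ below is $o(M^{-10})$. The orthogonal projection onto a subspace $A$ is $P_A$.

**Perturbed PLS** Let $v_1,\dots,v_d$ be unit vectors spanning $\mathbb R^d$, let $\Gamma=d^{-1}\sum_jv_jv_j^T$, and let $h\in\mathbb R^d$. Given subspaces $V_k$, put
$$P_k=P_{V_k},\qquad r_k=(I-P_k)h,\qquad s_{kj}=\|(I-P_k)v_j\|.$$
We call $(V_k)$ an *$\eta$-PLS sequence* if $V_0=\{0\}$ and $V_{k+1}=V_k+\mathbb Rt_k$, where
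$$t_k=\frac1d\sum_jw_{kj}(I-P_k)v_j,\qquad w_{kj}=s_{kj}^\kappa\Big(\frac{v_j^Tr_k}{s_{kj}}+e_{kj}\Big),\qquad |e_{kj}|\le\eta(1+\|r_k\|). \tag{2}$$
As before, $w_{kj}=0$ if $s_{kj}=0$. Ordinary PLS is the case $\eta=0$, $\kappa=1$.

**Linearization** Put $X_i=R^{-1/2}z_i$, $\theta=R^{1/2}\gamma$ and $\mu=\sqrt n\,\theta$. Let $\hat G$ be the sample covariance matrix of the $X_i$. For a subspace $A\subset\mathbb R^d$, consider the quantile regression of $y_i$ on $X_i$ with free intercept and slope restricted to $A$. Denote its slope by $\hat\theta_A$ and its average loss by $L(A)$.

The first $K$ scores correspond to nested random subspaces $A_K$, with $L_K=L(A_K)$ and $\mathcal R_K=\|\hat\theta_{A_K}-\theta\|^2$. Let $\bar q$ be the $\tau$-quantile of $\varepsilon_i+X_i^T\theta$, and let $\bar f$ be its density there. Define
$$\xi=\frac1{\sqrt n}\sum_iX_i\frac{\psi(\varepsilon_i)}{f(0)},\qquad \zeta=\frac1{\sqrt n}\sum_iX_i\tilde\psi_i,\qquad \tilde\psi_i=\frac{\psi(\varepsilon_i+X_i^T\theta-\bar q)}{\bar f}-X_i^T\theta .$$
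The noise $\zeta$ drives the basis, and the noise $\xi$ drives the final fit. They coincide when $\gamma=0$. Put $\sigma^2=\tau(1-\tau)/f(0)^2$.

**Proposition 3.1** (Linearization). *Assume A1 and A2.*

1. *The subspaces $V_k=\hat G^{1/2}A_k$ form an $\eta$-PLS sequence with $\eta=O_*(n^{-1/4})$ and*
$$\hat G=I+O_*(n^{-1/2}),\qquad\Gamma=\Gamma_0+O_*(n^{-1/2}),\qquad h=\hat G^{1/2}(\mu+\zeta)+O_*(n^{-1/2}).$$
2. *Uniformly over all subspaces $A$ with $\operatorname{dist}(\mu,A)\le M$,*
$$\sqrt n\,\hat\theta_A=P_A(\mu+\xi)+O_*(n^{-1/4}),$$
$$n\{L(A)-L(\mathbb R^d)\}=\tfrac12f(0)\operatorname{dist}(\mu+\xi,A)^2+O_*(n^{-1/4}).$$
*Moreover, $c\le L(A)\le C$ for all $A$, with probability tending to one.*
3. *If $d\to\infty$, then $\|\xi\|^2/d\to\sigma^2$ in probability. With probability tending to one, $\|\zeta\|^2\le Cd$ and $\xi^T\zeta\ge cd$.*

**Speed of Fitting** The remaining statements of this section are deterministic.

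**Lemma 3.2.** *Consider an $\eta$-PLS sequence. Let $k\ge0$, $1\le K\le d$, $x\in\mathbb R^d$ and $U=(x^T\Gamma^{-1}x)^{1/2}$. Then*
$$\|r_{k+K}\|^2\le\|r_k-x\|^2+\max\Big\{\frac{64\Lambda_KU^2}{K^2},\ 8\eta(1+\|r_k\|)U\Big\}$$
*with $\Lambda_K=2/K$. If $\kappa=1$, one may instead take for $\Lambda_K$ the geometric mean of the $K$ largest eigenvalues of $\Gamma$.*

The proof combines the orthogonality argument for minimization over past gradients (see Drori and Taylor, 2020) with a determinant bound in the spirit of Kaporin (1994). Standardized weights change the geometry at every step and destroy the Krylov structure. The argument survives because the $s_{kj}$ only decrease.

**Limits of Fitting** The next lemma is a backward error statement, of the kind familiar for Lanczos recurrences (Greenbaum, 1989).

**Lemma 3.3.** *Consider an $\eta$-PLS sequence with $\kappa=1$ and $\|r_{K-1}\|\ge1$. Suppose that $d$, $\|h\|$ and $\|\Gamma^{-1}\|$ are at most $Q$, and that $\eta\le Q^{-9}/256$. Then there is a symmetric positive definite $H$ with $\|H-\Gamma\|\le128Q^8\eta$ and $V_K=\operatorname{span}(Hh,\dots,H^Kh)$.*

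**Lemma 3.4.** *Let $H$ be symmetric positive definite and $V=\operatorname{span}(Hh,\dots,H^Kh)$. Let $\varrho$ be the spectral measure of $h$, so that $\int\phi\,d\varrho=h^T\phi(H)h$. For $\omega>0$ put*
$$\mathcal N=\int\frac{x}{x+\omega}\,d\varrho(x),\qquad I_m=\{\omega y^2:|y-m+\tfrac12|\le\tfrac1{50}\}.$$
*If $\varrho(I_m)>0$ for $m=1,\dots,K$, then*
$$\|P_Vh\|\le\sqrt{17\mathcal N}+128\,\mathcal N\Big(\sum_{m=1}^K\frac1{m^4\varrho(I_m)}\Big)^{1/2}.$$

## 4 Asymptotic Properties

**Degrees of Freedom** When $\gamma=0$, the whole gain $L_0-L_K$ is overfit. For nested subspaces of dimension $K$ fixed in advance, Proposition 3.1 shows that $n(L_0-L_K)=O_P(K)$ uniformly in $K$. BIC then selects the null model on every grid allowed by A2. The PQR basis behaves differently. Put
$$D_K=\min(K^{1+2/a},d).$$

**Theorem 4.1** (Exact order of the overfit). *Assume A1–A3 and $\gamma=0$. Let $Y_K$ denote either $n(L_0-L_K)$ or $n\mathcal R_K$. With covariance weights,*
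$$\max_{1\le K\le d}\frac{Y_K}{D_K}=O_P(1)\qquad\text{and}\qquad\max_{1\le K\le d}\frac{D_K}{Y_K}=O_P(1).$$
*With standardized weights, the second statement holds with $\min(K^{3/a},d)$ in place of $D_K$.*

For the Brownian exponent $a=2$, covariance weights thus spend about $K^2$ parameters on $K\le\sqrt d$ components.

**Minimal Penalty** The theorem identifies the order of the smallest penalty that prevents overfitting of the null model. The notion of a minimal penalty is due to Birgé and Massart (2007).

**Corollary 4.2.** *Assume A1–A3, $\gamma=0$ and covariance weights. Let $\pi_n\ge0$ be deterministic with $\pi_n(0)=0$, and let $\tilde K$ minimize $\log L_K+\pi_n(K)/n$ over $0\le K\le d$. Then*
$$P(\tilde K=0)\to\begin{cases}1&\text{if }\min_{1\le K\le d}\pi_n(K)/D_K\to\infty,\\ 0&\text{if }\min_{1\le K\le d}\pi_n(K)/D_K\to0.\end{cases}$$
*In particular, $P(\hat K=0)\to1$ if $d\ll(\log n)^{1+a/2}$, and $P(\hat K=0)\to0$ if $d\gg(\log n)^{1+a/2}$.*

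**Risk of the BIC Fit** We now allow a nonzero slope. Let $p=a+2$ if covariance weights are used and A3 holds. In all other cases let $p=3$.

**Theorem 4.3** (Lower bound for BIC). *Assume A1 and A2, with either choice of weights.*

1. *If $\lambda_d^{-1/p}(\log n)^2=o(d)$, then $P(\mathcal R_{\hat K}\ge c\,d/n)\to1$ for a constant $c>0$ depending only on $\tau$, $f$ and $B$.*
2. *If $\gamma=0$ and $\lambda_d^{-1/p}\log n=o(d)$, then $n\mathcal R_{\hat K}/d\to\sigma^2$ in probability.*

By Proposition 3.1, $\sigma^2d/n$ is the asymptotic risk of the unrestricted regression on all grid points. Part 1 says that BIC-tuned PQR improves on it by at most a constant factor, however simple the slope is. Its condition reads as follows in three cases.

| Weights | Curves | Condition in part 1 |
|---|---|---|
| Covariance | A3 | $d\gg(\log n)^{a+2}$ |
| Standardized | A3 with $a<3$ | $d\gg(\log n)^{6/(3-a)}$ |
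| Either | $R\succeq\beta I$ for a fixed $\beta>0$ | $d\gg(\log n)^3$ |

The last row covers Gaussian curves of any smoothness when white measurement noise contributes a fixed share of the variance at each grid point.

## 5 Discussions

The same mechanism makes a supervised basis short and makes it overfit. With covariance weights, $K$ components reach eigenvalues of order $K^{-a-2}$, and there are about $K^{1+2/a}$ eigenvalues above that level. The basis fits the noise in all these directions, while BIC counts $K$ of them.

The results are asymptotic and require Gaussian curves, independent errors and A2. They do not cover grids comparable to $n$. The matching upper bound is proved only for covariance weights and zero slope, and we do not show that the corrected penalty gives optimal prediction for nonzero slopes. For standardized weights the exact exponent is open, as is the behaviour of BIC under A3 with $a\ge3$. We make no claim about cross validation.

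## 6 Appendix

### 6.1 Proof of Proposition 3.1

*Proof.* We follow the usual route to expansions in growing dimension (He and Shao, 2000), uniformly over subspaces.

**Step 1: the score process.** Put $\tilde X_i=(1,X_i^T)^T$. For $u=(u_0,u_1)\in\mathbb R\times\mathbb R^d$ let
$$\Psi_n(u)=\frac1n\sum_i\tilde X_i\psi(\varepsilon_i-\tilde X_i^Tu),\qquad\Psi=E\Psi_n,\qquad\nu=\Psi_n-\Psi .$$
A superscript $(1)$ denotes the last $d$ coordinates.

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of VC dimension $v\ge1$, with probability at least $1-1/n$, every set $S$ in the class satisfies
$$|\mathbb P_nS-PS|\le C\Big(\sqrt{PS\cdot v\log n/n}+v\log n/n\Big).$$
Intersections of at most three half-spaces in the variables $(X,\varepsilon)$ have $v=O(d)$.

Write each coordinate $x$ of $X$ as $\int_0^\infty\{I(x>t)-I(x<-t)\}dt$ and apply the inequality for $t\le\log n$. With probability tending to one, no sample coordinate exceeds $\log n$ in absolute value, and larger $t$ contribute $O(1/n)$ to expectations. The event that $\varepsilon$ lies between $\tilde X^Tu$ and $\tilde X^Tu'$ has probability at most $\|f\|_\infty\|u-u'\|$. Hence, for all $u,u'$,
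$$\nu(u)=O_*(n^{-1/2}),\qquad\nu(u)-\nu(u')=O_*(n^{-1/2}\|u-u'\|^{1/2}+n^{-1}). \tag{3}$$

Let $F$ be the error distribution function and $\varphi(u)=Ef(\tilde X^Tu)$. The function $\varphi$ is positive and Lipschitz. Gaussian integration by parts gives
$$\Psi(u)=\big(\tau-EF(\tilde X^Tu),\ -\varphi(u)u_1\big). \tag{4}$$
For a standard normal $N$, let $q(s)$ solve $EF(q(s)+sN)=\tau$. Then $q(0)=0$, and $q$ is Lipschitz on bounded sets by the implicit function theorem.

**Step 2: all restricted fits.** Fix any $A$, and let $u=(\hat\alpha_A-\alpha,\hat\theta_A-\theta)$, where $\hat\alpha_A$ is the fitted intercept. Almost surely no affine function interpolates more than $d+1$ observations. The subgradient condition therefore gives
$$P_{\mathbb R\times A}\Psi_n(u)=O_*(n^{-1}). \tag{5}$$

The function $\ell(u)=E\rho_\tau(\varepsilon-\tilde X^Tu)$ is convex, has gradient $-\Psi$, and is at least $c\|u\|-C$. With $u^\circ=(0,-\theta)$ we have $u-u^\circ\in\mathbb R\times A$. So (3) and (5) give $\ell(u)-\ell(u^\circ)\le O_*(n^{-1/2})\|u-u^\circ\|$. Thus $\|u\|\le C$ and $\varphi(u)\ge c$. Now (3)–(5) yield
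$$\hat\theta_A=P_A\Big(\theta+\frac{\nu^{(1)}(u)}{\varphi(u)}\Big)+O_*(n^{-1}),\qquad u_0=q(\|u_1\|)+O_*(n^{-1/2}). \tag{6}$$
In particular, $\hat\theta_A=P_A\theta+O_*(n^{-1/2})$.

**Step 3: part 1.** Put $\bar u=(\bar q,-\theta)$, so that $\bar q=q(\|\theta\|)$ and $\bar f=\varphi(\bar u)$. Let
$$g=\sqrt n\,\Psi_n^{(1)}(\bar u)/\bar f=\mu+\sqrt n\,\nu^{(1)}(\bar u)/\bar f .$$
By (6),
$$\|u-\bar u\|\le C\|P_A\theta\|+O_*(n^{-1/2})=O_*(n^{-1/2})(1+\|P_Ag\|).$$
Replacing $u$ by $\bar u$ in the first formula of (6) and using (3), we get
$$\sqrt n\,\hat\theta_A=P_Ag+O_*(n^{-1/4})(1+\|P_Ag\|). \tag{7}$$

Markov's inequality in the Frobenius norm gives $\hat G=I+O_*(n^{-1/2})$. The map sending the sample vector $(w^T(X_i-\bar X))_i$ to $\hat G^{1/2}w$ carries sample covariance to the Euclidean inner product. Let $v_j$ be the image of the $j$th standardized column. Then $\Gamma=\Gamma_0+O_*(n^{-1/2})$.

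Put $h=\hat G^{-1/2}g$. Let a standardized sample vector $x$ have image $v=\hat G^{1/2}w$. Then $\|w\|=1+O_*(n^{-1/2})$, and (7) with $A=\mathbb Rw$ gives
$$\sqrt n\,b(x)=v^Th+O_*(n^{-1/4})(1+|v^Th|).$$
The scores are mutually orthogonal, so after $k$ steps the current columns have images $(I-P_k)v_j$. For $v=(I-P_k)v_j/s_{kj}$ we have $v^Th=v_j^Tr_k/s_{kj}$ and $|v^Th|\le\|r_k\|$. This is (2), up to a common factor in the weights.

Finally, $g-\hat G\mu=\zeta+\sqrt n\,\bar X\bar X^T\theta$. The last term is $O_*(n^{-1/2})$ and the left side is $O_*(1)$. This gives the formula for $h$.

**Step 4: part 2.** If $\operatorname{dist}(\mu,A)\le M$, then $u=O_*(n^{-1/2})$ by (6). By (3) and (4),
$$\Psi_n(tu)=\Psi_n(0)-f(0)tu+O_*(n^{-3/4}),\qquad0\le t\le1.$$
Put $\tilde\xi=\sqrt n\,\Psi_n(0)/f(0)$, whose last $d$ coordinates form $\xi$. Then (5) gives $P_{\mathbb R\times A}(\sqrt n\,u-\tilde\xi)=O_*(n^{-1/4})$, which proves the first expansion. Integrating $-n\Psi_n(tu)^Tu$ over $t$ gives
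$$nL(A)=\sum_i\rho_\tau(\varepsilon_i)+\tfrac12f(0)\big(\|\sqrt n\,u-\tilde\xi\|^2-\|\tilde\xi\|^2\big)+O_*(n^{-1/4}).$$
The component of $\sqrt n\,u-\tilde\xi$ orthogonal to $\mathbb R\times A$ has norm $\operatorname{dist}(\mu+\xi,A)$. This proves the second expansion. It also shows that $L(\mathbb R^d)\to E\rho_\tau(\varepsilon)>0$ in probability. For every $A$ we have $L(\mathbb R^d)\le L(A)\le n^{-1}\sum_i\rho_\tau(y_i-\alpha)$, which gives $c\le L(A)\le C$.

**Step 5: part 3.** Rotate so that $\theta$ lies on the first axis. The first coordinates of $\xi$ and $\zeta$ are centred, by (4), and have bounded variance. Given all $(X_{i1},\varepsilon_i)$, the other $d-1$ coordinate pairs are iid centred normal. Their covariance matrix is the empirical second moment matrix of $(\psi(\varepsilon_i)/f(0),\tilde\psi_i)$, which differs from its expectation by $o_P(1)$.

That expectation is bounded and has first diagonal entry $\sigma^2$. Its off-diagonal entry is
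$$\frac{E\{\min(\tau,F(T))-\tau F(T)\}}{f(0)\bar f},\qquad T=\bar q-\|\theta\|N .$$
This is positive because $0<F<1$. It is continuous in $\|\theta\|$, hence bounded below for $\|\theta\|^2\le B$. Conditional Chebyshev inequalities finish the proof. ∎

### 6.2 Proof of Lemma 3.2

*Proof.* Put $\epsilon=\eta(1+\|r_k\|)$ and $\Delta_i=\|r_i\|^2-\|r_k-x\|^2$, which is nonincreasing in $i$. We may assume $\Delta_{k+K}>8\epsilon U$. Below, $i$ ranges over $k\le i<k+K$.

For $u,u'\in\mathbb R^d$ define
$$Tu=\frac1d\sum_ju_jv_j,\qquad[u,u']_i=\frac1d\sum_js_{ij}^{1-\kappa}u_ju_j',$$
with $0^0=1$. The seminorms $|u|_i=[u,u]_i^{1/2}$ are nonincreasing in $i$. By (2) and $s_{ij}\le1$,
$$\big|[w_i,u]_i-r_i^TTu\big|\le\epsilon|u|_i . \tag{8}$$
Also, since $r_i^Tr_k=\|r_i\|^2$,
$$r_i^Tx=\|r_i\|^2-r_i^T(r_k-x)\ge\Delta_i/2 .$$

Put $G_i=|w_i|_i^2$ and $u^{k}=T^{-1}x$, so that $|u^k|_k\le U$. Suppose inductively that $|u^i|_i\le U$ and $Tu^i-x\in V_i$. By (8),
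$$[w_i,u^i]_i\ge\Delta_i/2-\epsilon U\ge\Delta_i/4>2\epsilon U .$$
Hence $G_i^{1/2}>2\epsilon$. Set $u^{i+1}=u^i-[w_i,u^i]_i\,w_i/G_i$. Then $Tu^{i+1}-x\in V_{i+1}$, and
$$|u^{i+1}|_{i+1}^2\le|u^{i+1}|_i^2\le|u^i|_i^2-\frac{\Delta_i^2}{16G_i}.$$
This completes the induction and shows that $\sum_i\Delta_i^2/G_i\le16U^2$.

By (8) again, $r_i^Tt_i=r_i^TTw_i\ge G_i-\epsilon G_i^{1/2}\ge G_i/2$. With $\ell_i=\|t_i\|^2/G_i$, this gives
$$\Delta_i-\Delta_{i+1}=\frac{(r_i^Tt_i)^2}{\|t_i\|^2}\ge\frac{G_i}{4\ell_i}.$$
The Cauchy–Schwarz inequality and telescoping now yield
$$\Big(\sum_i\ell_i^{-1/2}\Big)^2\le4\sum_i\frac{\Delta_i^2}{G_i}\sum_i\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^2}\le\frac{64U^2}{\Delta_{k+K}}.$$
By the arithmetic–geometric mean inequality, it remains to bound the geometric mean of the $\ell_i$ by $\Lambda_K$.

Let $\kappa=1$. The product $\prod_i\|t_i\|$ is the volume spanned by the vectors $(I-P_k)Tw_i$. For the norm $|\cdot|_i$ on its domain, the squared singular values of $T$ are the eigenvalues of $\Gamma$. Hadamard's inequality therefore bounds $\prod_i\ell_i$ by the product of the $K$ largest eigenvalues. Their geometric mean is at most $1/K$, since $\operatorname{tr}\Gamma=1$.

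Let $\kappa=0$. Put $c_j=v_j^Tt_i/\|t_i\|$, so that $c_j^2=s_{ij}^2-s_{i+1,j}^2$ and $\|t_i\|=d^{-1}\sum_jw_{ij}c_j$. By Cauchy–Schwarz,
$$\ell_i\le\frac1d\sum_{j:\,s_{ij}>0}\frac{c_j^2}{s_{ij}}\le\frac2d\sum_j(s_{ij}-s_{i+1,j}).$$
Thus $\sum_i\ell_i\le2$, and the geometric mean is at most $2/K$. ∎

### 6.3 Proof of Lemma 3.3

*Proof.* Put $\epsilon=2Q\eta\le1/(2Q)$. By (2), $\|t_k-(I-P_k)\Gamma r_k\|\le\epsilon$. For $k<K$ it follows that
$$|y^T\Gamma r_k|\le\epsilon\|y\|\quad\text{for all }y\perp V_{k+1}, \tag{9}$$
and that
$$\|r_k-r_{k+1}\|=\frac{|r_k^Tt_k|}{\|t_k\|}\ge\frac{\|r_k\|^2/Q-\epsilon\|r_k\|}{\|r_k\|+\epsilon}\ge\frac1{4Q}.$$

The normalized differences $r_k-r_{k+1}$, $k<K$, form an orthonormal basis of $V_K$. Therefore $r_0,\dots,r_{K-1}$, followed by an orthonormal basis of $V_K^\perp$, form a basis of $\mathbb R^d$. Every unit vector has coefficients of size at most $8Q^2$ in this basis. The members after $r_k$ span $V_{k+1}^\perp$.

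Write the bilinear form $\Gamma$ in this basis, and replace by zero all off-diagonal entries in its first $K$ rows and columns. Call the resulting symmetric form $H$. By (9), each removed entry has size at most $\epsilon Q$. Hence
$$\|H-\Gamma\|\le d^2(8Q^2)^2\epsilon Q\le128Q^8\eta\le\frac1{2Q},$$
and $H$ is positive definite.

By construction, $Hr_k\in V_{k+1}$ for $k<K$. The vectors $r_0,\dots,r_k$ span $\mathbb Rh+V_k$, which has dimension $k+1$. Thus $V_{k+1}=H(\mathbb Rh+V_k)$, and the claim follows by induction. ∎

### 6.4 Proof of Lemma 3.4

*Proof.* We first show that for any nodes $x_m=\omega y_m^2\in I_m$, $m\le K$, the Lagrange basis polynomials are at most 4 in absolute value on $[0,\omega/16]$. All nodes lie to the right of this interval, so the $m$th polynomial is bounded there by
$$\Pi_m=\prod_{l\le K,\ l\ne m}|1-y_m^2/y_l^2|^{-1}.$$

Suppose first that $y_l=l-\frac12$ for all $l$. Extending the product to all $l\ge1$ only increases it. Differentiating $\cos\pi y=\prod_l\{1-y^2/(l-\frac12)^2\}$ at $y=m-\frac12$ then gives
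$$\Pi_m\le\frac{2}{\pi(m-\frac12)}\le\frac4{\pi m}.$$

Now move each $y_l$ by at most $1/50$. The absolute values of the two partial derivatives of $\log|1-y_m^2/y_l^2|$ sum to
$$\frac{2y_m}{y_l|y_l-y_m|}\le\frac{16m}{l|l-m|}.$$
Partial fractions give $\sum_{l\ne m}m/(l|l-m|)\le3(1+\log m)$. So $\log\Pi_m$ increases by at most $1+\log m$, and $\Pi_m\le4e/\pi<4$.

A unit vector of $V$ has the form $H\phi(H)h$, where $\deg\phi<K$ and $\int x^2\phi^2d\varrho=1$. Its inner product with $h$ is $\int x\phi\,d\varrho$. The range $x>\omega/16$ contributes at most $\varrho((\omega/16,\infty))^{1/2}\le\sqrt{17\mathcal N}$. The remaining range contributes at most $2\omega\mathcal N\sup_{[0,\omega/16]}|\phi|$.

Choose $x_m$ to minimize $|x\phi(x)|$ on $I_m$. Since $x_m\ge\omega m^2/16$ and the $I_m$ are disjoint,
$$\sup_{[0,\omega/16]}|\phi|\le4\sum_m\frac{16}{\omega m^2}\Big(\frac1{\varrho(I_m)}\int_{I_m}x^2\phi^2d\varrho\Big)^{1/2}\le\frac{64}\omega\Big(\sum_m\frac1{m^4\varrho(I_m)}\Big)^{1/2}.$$
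This proves the lemma. ∎

### 6.5 Proofs of Theorem 4.1 and Corollary 4.2

We first record a bound that holds for any slope. With probability tending to one, $\Gamma_0/2\preceq\Gamma\preceq2\Gamma_0$. Under A3, the geometric mean of $\lambda_1,\dots,\lambda_K$ is at most $C_0(e/K)^a$. With $p$ as in Section 4, Lemma 3.2 therefore gives
$$\|r_{k+K}\|^2\le\|r_k-x\|^2+CK^{-p}\,x^T\Gamma_0^{-1}x+O_*(n^{-1/4})(1+\|r_k\|)\|x\|. \tag{10}$$

*Proof of Theorem 4.1.* Here $\mu=0$ and $\zeta=\xi$, and $\|\xi\|\le M$ with probability tending to one. By Proposition 3.1, $h=\xi+O_*(n^{-1/2})$. Moreover, both $2n(L_0-L_K)/f(0)$ and $n\mathcal R_K$ equal $\|P_Kh\|^2+O_*(n^{-1/4})$. It suffices to bound $\|P_Kh\|^2$.

Given the errors, $\xi\sim N(0,\hat\sigma^2I)$, where $\hat\sigma^2=n^{-1}\sum_i\psi(\varepsilon_i)^2/f(0)^2$ lies between two positive constants. Let $\xi_j$ be the coordinates of $\xi$ in an eigenbasis of $\Gamma_0$. By the strong law of large numbers,
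$$\max_{J\le d}\frac1J\sum_{j\le J}\xi_j^2=O_P(1),\qquad\max_{J\le d}\frac J{\sum_{j\le J}\xi_j^2}=O_P(1). \tag{11}$$

**Lower bound.** Let $J=\min(d,\lfloor cK^{p/a}\rfloor)$ with $c$ small, and suppose $J\ge1$. Let $x$ be the projection of $\xi$ onto the first $J$ eigenvectors. Then $CK^{-p}x^T\Gamma_0^{-1}x\le\|x\|^2/2$. So (10) with $k=0$ gives
$$\|P_Kh\|^2=\|h\|^2-\|r_K\|^2\ge\tfrac12\sum_{j\le J}\xi_j^2-O_*(n^{-1/4}).$$
By (11), this is the required bound.

There remain boundedly many $K$ with $J=0$. For both weights, $t_0=\Gamma h+O_*(n^{-1/4})$. Also $\|\Gamma h\|^2\le h^T\Gamma h$, and $h^T\Gamma h\ge\lambda_1\xi_1^2-o_P(1)$. Hence $\|P_Kh\|\ge|h^Tt_0|/\|t_0\|$ is bounded away from zero in probability.

**Upper bound.** Let $\kappa=1$. Always $\|P_Kh\|^2\le\|h\|^2=O_P(d)$. By monotonicity it suffices to prove the bound $O_P(1)K^{1+2/a}$ uniformly over powers of two $K\le2d$. Put
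$$D=C_1K^{1+2/a},\qquad\omega=D^{-a},$$
with $C_1$ a large constant. If $\lambda_d>\omega/16$, then $d\le CD$ and there is nothing to prove. We consider only the other $K$.

Define $I_m'$ like $I_m$, with $1/100$ in place of $1/50$. For $m\le K$, the interval $I'_m$ lies in $[\lambda_d,\lambda_1]$ and has logarithmic length at least $c/m$. If $\lambda_{j+1}\le\omega m^2$, then $j+1\ge cDm^{-2/a}$. By A3, every spectral gap that meets $I_m'$ thus has logarithmic length at most $Cm^{2/a}/D$. For $C_1$ large, the number $N_{Km}$ of eigenvalues in $I_m'$ satisfies
$$N_{Km}\ge cDm^{-1-2/a}\ge5K/m .$$

Let $W_{Km}=\hat\sigma^{-2}\sum_{\lambda_j\in I_m'}\xi_j^2$. This is chi-square with $N_{Km}$ degrees of freedom. For $W\sim\chi^2_N$ with $N\ge5$, we have $E(N/W)^2\le9$ and $P(W<N/2)\le8/N$. Hence $E(N/W-2)_+\le CN^{-1/2}$. With $K$ running over powers of two,
$$E\max_K\sum_{m\le K}\frac{D}{m^4W_{Km}}\le C\sum_{m\ge1}m^{-3+2/a}\Big\{1+\sum_{K\ge m}(m/K)^{1/2}\Big\}\le C, \tag{12}$$
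because $a>1$. In particular, all $W_{Km}$ exceed $M^{-6}$ with probability tending to one.

Let $K'\le K$ be the largest index with $\|r_{K'-1}\|\ge1$. If there is none, then $\|h\|<1$ and we are done. Otherwise $\|P_Kh\|^2\le\|P_{K'}h\|^2+1$. By Lemma 3.3 with $Q=2M$,
$$V_{K'}\subset\operatorname{span}(Hh,\dots,H^Kh),\qquad H=\Gamma_0+O_*(n^{-1/4}).$$
We apply Lemma 3.4 to this $H$.

Since $\omega\ge1/M$, the resolvent identity, summation by parts and (11) give
$$\mathcal N=\sum_j\frac{\lambda_j\xi_j^2}{\lambda_j+\omega}+O_*(n^{-1/4})\le O_P(1)\sum_j\frac{\lambda_j}{\lambda_j+\omega}+o(1)=O_P(1)D .$$

Next, let $e$ be a unit eigenvector of $\Gamma_0$ with eigenvalue $\lambda\in I_m'$. Let $e'$ be a unit eigenvector of $H$ with eigenvalue $\lambda'\notin I_m$. Then $|\lambda-\lambda'|\ge c\omega$, so
$$e^Te'=\frac{e^T(\Gamma_0-H)e'}{\lambda-\lambda'}=O_*(n^{-1/4}).$$
It follows that $\varrho(I_m)^{1/2}\ge\hat\sigma W_{Km}^{1/2}-O_*(n^{-1/4})$, and hence $\varrho(I_m)\ge cW_{Km}$.

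Lemma 3.4 and (12) now give $\|P_{K'}h\|\le O_P(1)\sqrt D$, with the same $O_P(1)$ factor for all $K$. ∎

*Proof of Corollary 4.2.* Since $c\le L_K\le C$, the quantity $n(\log L_0-\log L_K)$ is within constant factors of $n(L_0-L_K)$. By Theorem 4.1, with probability tending to one it is below $\pi_n(K)$ for all $K\ge1$ in the first case, and above $\pi_n(K)$ for some $K$ in the second. For BIC, $\pi_n(K)=K\log n$, and $\min_KK/D_K$ has order $d^{-2/(a+2)}$. ∎

### 6.6 Proof of Theorem 4.3

*Proof.* In both parts $d\to\infty$. We work on events of probability tending to one.

Let $K_0=\lceil C\lambda_d^{-1/p}\rceil=o(d)$ with $C$ large. Taking $x=r_k$ in (10) shows that $\|r_{k+K_0}\|\le\|r_k\|/2$ whenever $\|r_k\|\ge1$. Hence
$$\|r_{JK_0}\|\le\max(1,2^{-J}\|h\|)\qquad\text{for all }J\ge1. \tag{13}$$

**Part 1.** We have $\|h\|\le C\sqrt n$. By (13) and Proposition 3.1(1), there is $K^*=O(K_0\log n)=o(d/\log n)$ such that
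$$\operatorname{dist}(\mu+\zeta,A_{K^*})\le2 .$$
By Proposition 3.1(3), there are constants $t\in(0,1)$ and $\delta\in(0,1)$, depending only on $\tau,f,B$, such that
$$\|\xi-t\zeta\|\le\|\xi\|-6\delta\sqrt d .$$

Suppose that $n\mathcal R_{\hat K}<\delta^2d$, and put $K'=\max(\hat K,K^*)\le d$. Then $\mu$ is within $\delta\sqrt d$ of both $A_{\hat K}$ and $A_{K'}$, so Proposition 3.1(2) applies to both. First,
$$\operatorname{dist}(\mu+\xi,A_{\hat K})=\|\mu+\xi-\sqrt n\,\hat\theta_{A_{\hat K}}\|+o(1)\ge\|\xi\|-\delta\sqrt d-o(1).$$
Second, the decomposition $\mu+\xi=(1-t)\mu+t(\mu+\zeta)+(\xi-t\zeta)$ gives
$$\operatorname{dist}(\mu+\xi,A_{K'})\le\delta\sqrt d+2+\|\xi\|-6\delta\sqrt d .$$

For large $n$ the two squared distances differ by at least $\delta^2d$. Therefore $n(\log L_{\hat K}-\log L_{K'})\ge cd$. On the same scale, the penalties differ by at most $K^*\log n=o(d)$. Thus $BIC(K')<BIC(\hat K)$, a contradiction.

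**Part 2.** Fix $J$ and put $K=JK_0$. By (13), $\operatorname{dist}(\xi,A_K)^2\le4^{-J}\|\xi\|^2+2$. The inequality $BIC(\hat K)\le BIC(K)$ and Proposition 3.1(2) then give
$$\operatorname{dist}(\xi,A_{\hat K})^2\le4^{-J}\|\xi\|^2+3+CJK_0\log n .$$
Since $K_0\log n=o(d)$ and $J$ is arbitrary, the left side is $o_P(d)$. Hence
$$n\mathcal R_{\hat K}=\|\xi\|^2-\operatorname{dist}(\xi,A_{\hat K})^2+o_P(1)=\sigma^2d+o_P(d).$$
This completes the proof. ∎
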